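\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathscr F}
\newcommand{\bS}{\mathbf S}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Approximate Controllability of the Heat Equation by Point-Wise Controls
and Stationary Sets of Square Integrable States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate controllability in $L^2$ is studied for the heat equation with
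point-wise controls placed on a set $\Lambda$. It fails exactly when a nonzero
solution of the free equation with $L^2$ data vanishes on $\Lambda$ at all
times. It is proved that, in every dimension $n\ge2$, such stationary zeros lie
on an algebraic hypersurface, apart from an analytic set of codimension at
least two. For $n=2$, they lie on finitely many concurrent lines with equal
angles, apart from a discrete set. This extends the Agranovsky--Quinto theorem
from compactly supported functions to the whole of $L^2(\R^2)$. As a
consequence, necessary and sufficient conditions for approximate
controllability are obtained for every bounded $\Lambda$, in the plane and in a
half-plane with the Neumann boundary condition. A criterion is also given for
arbitrary subsets of the boundary of the half-plane. Algebraicity is derived
from a maximal estimate along Brownian paths and the argument principle.

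\medskip
\noindent\emph{Key words:} heat equation, approximate controllability,
point-wise control, half-plane, spherical means
\end{abstract}

\section{Introduction}\label{s1}

The heat equation on a half-space is not null-controllable from the boundary
\cite{MZ}, so approximate controllability is the natural aim there. Fardigola
and Khalina studied it on a half-plane with one point-wise control in the
Dirichlet \cite{FKhD} or in the Neumann \cite{FKh} boundary condition. In the
Neumann case, they proved that the states reachable from $0$ are dense in the
subspace of $L^2$ formed by the functions radial about the control point. Thus
one point is far from enough. We ask which sets of points allow every state to
be approximated.

In view of the result of \cite{FKh}, this is a question on the completeness of
radial functions with prescribed centres. Lin and Pinkus \cite{LP} posed it for
locally uniform approximation. The dual problem is to describe the
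\emph{stationary set} of a function $f$, i.e., the set where $e^{t\Delta}f$
vanishes for all $t>0$. Agranovsky and Quinto \cite{AQ} proved that, for a
compactly supported $f\ne0$ on $\R^2$, this set lies in a Coxeter system of
lines together with finitely many points. For $n\ge3$, they conjectured that it
lies in a harmonic cone up to a set of codimension two; see \cite{AK,Ag} for
partial results.

Controllability in $L^2$ leads to the same problem for an arbitrary $f\in L^2$.
The results just mentioned start from the algebraicity of the stationary set,
which is deduced from the moments of $f$. That argument is given for
exponentially decaying $f$ and breaks down already for Schwartz functions
\cite[Lemma~1]{KK}. Without such decay, Agranovsky, Berenstein, and Kuchment
\cite{ABK} proved that the boundary of a bounded domain is not stationary for a
nonzero $f\in L^p(\R^n)$, $p\le 2n/(n-1)$. Related uniqueness results at one
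fixed frequency can be found in \cite{FGJ}.

Let $\Lambda\subset[0,+\infty)\times\R$ and $T>0$. Our main control system is
\begin{align}
&w_t=\Delta w+\sum_{p\in\Lambda,\ p_1>0}u_p(t)\delta(x-p),
&&x_1>0,\ x_2\in\R,\ t\in(0,T),\label{eq}\\
&w_{x_1}(0,x_2,t)=\sum_{p\in\Lambda,\ p_1=0}u_p(t)\delta(x_2-p_2),
&&x_2\in\R,\ t\in(0,T),\label{bc}\\
&w(\cdot,0)=w^0\in L^2((0,+\infty)\times\R).\label{ic}
\end{align}
Here $u_p\in L^\infty(0,T)$, and only finitely many $u_p$ are nonzero. The
system of \cite{FKh} corresponds to $\Lambda=\{0\}$.

Section \ref{s2} fixes the notation and recalls three classical facts.

Section \ref{s3} contains the statements of the following results:
\begin{enumerate}
\item[1)] the stationary set of any nonzero $f\in L^2(\R^n)$ lies in an
algebraic hypersurface up to a set of codimension two (Theorem \ref{thalg});
\item[2)] for $n=2$, it lies in a Coxeter system up to a discrete set (Theorem
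\ref{thcox});
\item[3)] a necessary and sufficient condition for approximate controllability
of \eqref{eq}--\eqref{ic} when $\Lambda$ is bounded (Theorem \ref{thhalf}) or
lies on the boundary (Theorem \ref{thbm});
\item[4)] a similar criterion for bounded sets in $\R^2$ and a sufficient
condition in $\R^n$ (Theorem \ref{thspace}).
\end{enumerate}

The main work is done in Section \ref{s4}, where the complex stationary
hypersurface $\bS_f$ is studied. Examples are given in Section \ref{s5}. The
theorems of Section \ref{s3} are deduced in Section \ref{s6}.

The method differs from that of \cite{AQ}: it uses neither moments nor the
support of $f$. The behaviour of $\bS_f$ at infinity is governed by the
Schr\"odinger evolution of the Fourier transform of $f$ at small times. For
$L^2$ data, this evolution need not converge almost everywhere \cite{DK}.
However, its average over dilations has the regularity that corresponds to
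parabolic capacity \cite{Pi}, and we show that this average converges along
Brownian paths. For this we adapt the forward--backward martingale
decomposition of Lyons and Zheng \cite{LZ}. A winding number argument then
replaces the paths by complex lines. We do not settle the cone conjecture for
$n\ge3$, and we give no criterion for general unbounded sets $\Lambda$.

\section{Notation and preliminary results}\label{s2}

Let $n\ge2$. We write $x\cdot y=\sum x_jy_j$ for $x,y\in\C^n$, and $\F$ for the
unitary Fourier transform. A set is \emph{discrete} if it has no finite
accumulation point. The homogeneous part of degree $j$ of a polynomial $P$ is
denoted by $P_j$. Put
\[
\Sigma_{N,b}=\{x\in\R^2\mid \Re(x_2-b+ix_1)^N=0\},\qquad N=0,1,2,\dots,\quad
b\in\R.
\]
This is a union of $N$ lines through $(0,b)$ with equal angles; it is empty for
$N=0$. A \emph{Coxeter system} is an image of such a set under a rigid motion.

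A \emph{Herglotz wave} of frequency $\lambda>0$ is a function
\[
\varphi(x)=\int_{|\omega|=1}e^{i\lambda x\cdot\omega}a(\omega)\,d\omega,
\qquad x\in\C^n,
\]
with a square integrable density $a$. It solves
$\Delta\varphi+\lambda^2\varphi=0$, and
$|\varphi|+|\nabla\varphi|\le Ce^{\lambda|\Im x|}$.

For $f\in L^2(\R^n)$, put
\[
S_f=\{x\in\R^n\mid (e^{t\Delta}f)(x)=0\ \text{for all}\ t>0\}.
\]
Let $\varphi_\lambda$ be the Herglotz wave with density
$(\F f)(\lambda\omega)$; it is defined for almost all $\lambda$. Then
\[
(e^{t\Delta}f)(x)=(2\pi)^{-n/2}\int_0^\infty e^{-t\lambda^2}
\varphi_\lambda(x)\lambda^{n-1}\,d\lambda,\qquad x\in\C^n,\ \Re t>0.
\]
By uniqueness for the Laplace transform, this vanishes on an interval of $t$
iff $\varphi_\lambda(x)=0$ for almost all $\lambda$. Let $\mathcal B$ be the
set of nonzero real-valued $f\in L^2(\R^n)$ with compactly supported $\F f$.
Taking the real or imaginary part of a function and cutting its Fourier
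transform off to a large ball, we obtain the following proposition.

\begin{proposition}\label{prB}
For each nonzero $f\in L^2(\R^n)$, there is $f'\in\mathcal B$ with
$S_f\subset S_{f'}$. If $f$ is even in $x_1$, then $f'$ can be taken even in
$x_1$.
\end{proposition}

Let $f\in\mathcal B$. Then $(e^{t\Delta}f)(x)$ is entire in $(x,t)$, and $f$ is
of exponential type. The points $x\in\C^n$ where $e^{t\Delta}f$ vanishes for
all $t\in\C$ form a proper analytic set invariant under conjugation. By
$\bS_f$, denote the union of its irreducible components of dimension $n-1$. We
have
\begin{equation}\label{split}
S_f=(\bS_f\cap\R^n)\cup M,
\end{equation}
where $M$ is a closed real-analytic set of dimension at most $n-2$. Using a
countable dense subset of $\bS_f$, we see that $\varphi_\lambda=0$ on $\bS_f$
for almost all $\lambda$.

We need the following classical facts.
\begin{enumerate}
\item[(F1)] A union of irreducible components of the zero set of a nonzero
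entire function of exponential type on $\C^n$ is the zero set of an entire
function of order at most $1$ \cite{St,Le}.
\item[(F2)] If $P$ is a polynomial and $g$ is entire, then
$|g(x)|\sum_\alpha|\partial^\alpha P(x)|\le
C\sup_{|\zeta|\le1}|(Pg)(x+\zeta)|$ for $x\in\C^n$, where $\zeta\in\C^n$ and
$C=C(n,\deg P)$ \cite[Section~7.3]{Ho}.
\item[(F3)] A function that is holomorphic and of exponential type in a closed
half-plane and decays exponentially in both directions along its boundary is
zero \cite[Chapter~III]{Ko}.
\end{enumerate}

\section{Problem formulation and main results}\label{s3}

Together with \eqref{eq}--\eqref{ic}, we consider for $\Lambda\subset\R^n$ the
system
\begin{equation}\label{eqn}
W_t=\Delta W+\sum_{p\in\Lambda}u_p(t)\delta(x-p),\qquad
W(\cdot,0)=W^0\in L^2(\R^n),
\end{equation}
again with finitely many nonzero $u_p\in L^\infty(0,T)$. For $n\ge4$, the
controls are required to vanish near $T$. Then Duhamel's formula gives
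$W(\cdot,T)\in L^2(\R^n)$.

As in \cite{FKh}, system \eqref{eq}--\eqref{ic} is understood through the even
extension in $x_1$. It becomes an equation on $\R^2$ in which each interior
source is accompanied by its mirror image, and a boundary point $p$ contributes
$-2u_p(t)\delta(x-p)$.

\begin{definition}
A system is \emph{approximately controllable} in time $T$ if, for every initial
state, its end states are dense in $L^2$ of the corresponding domain.
\end{definition}

\subsection{Stationary sets}

\begin{theorem}\label{thalg}
Let $n\ge2$ and $f\in L^2(\R^n)$, $f\ne0$. There are a nonzero real polynomial
$P$ and a closed real-analytic set $M$ of dimension at most $n-2$ such that
$S_f\subset\{P=0\}\cup M$.
\end{theorem}

\begin{theorem}\label{thcox}
Let $f\in L^2(\R^2)$, $f\ne0$. Then $S_f\subset\Sigma\cup M$, where $\Sigma$ is
a Coxeter system and $M$ is discrete. If $f$ is even in $x_1$, one can take
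$\Sigma=\Sigma_{N,b}$ for some $N$ and $b$.
\end{theorem}

\begin{remark}
Both theorems extend to $f\in L^p$, $1\le p\le2$, and to $f\in H^s$, $s\in\R$:
apply them to $e^\Delta f\in L^2$. If the means of $f$ over almost all spheres
centred at $x$ vanish, then $x\in S_f$. Hence these are also injectivity
theorems for the spherical mean transform. Some restriction at infinity is
needed, since a radial Herglotz wave is stationary on infinitely many spheres.
By Theorem \ref{thbm}, the set $M$ in Theorem \ref{thcox} cannot always be
taken finite.
\end{remark}

\subsection{Approximate controllability}

\begin{theorem}\label{thhalf}
Let $T>0$. If $\Lambda\setminus\Sigma_{N,b}$ is not discrete for any $N$ and
$b$, then system \eqref{eq}--\eqref{ic} is approximately controllable in time
$T$. If $\Lambda$ is bounded, the system is approximately controllable in time
$T$ iff $\Lambda\setminus\Sigma_{N,b}$ is infinite for all $N$ and $b$.
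\end{theorem}

For $\Gamma\subset\R$, let $r(\Gamma)$ be the supremum of those $r\ge0$ for
which $\{e^{i\gamma\sigma}\}_{\gamma\in\Gamma}$ is complete in $L^2(-r,r)$. For
discrete $\Gamma$, it equals $\pi$ times the Beurling--Malliavin density of
$\Gamma$ \cite{BM}.

\begin{theorem}\label{thbm}
Let $T>0$ and $\Lambda=\{0\}\times\Gamma$. System \eqref{eq}--\eqref{ic} is
approximately controllable in time $T$ iff $r(\Gamma)=\infty$.
\end{theorem}

\begin{theorem}\label{thspace}
Let $T>0$.
\begin{enumerate}
\item[\rm(i)] Let $n=2$ and let $\Lambda$ be bounded. System \eqref{eqn} is
approximately controllable in time $T$ iff $\Lambda\setminus\Sigma$ is infinite
for every Coxeter system $\Sigma$.
\item[\rm(ii)] Let $n\ge2$. If $\Lambda\setminus\{P=0\}$ has Hausdorff
dimension greater than $n-2$ for every nonzero polynomial $P$, then system
\eqref{eqn} is approximately controllable in time $T$.
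\end{enumerate}
\end{theorem}

All five theorems are proved in Section \ref{s6}.

\section{Properties of the set $\bS_f$}\label{s4}

\subsection{Algebraicity}

For $A\in L^2(\R^n\times(1,2))$, put
\[
\Phi_A(\xi,\tau)=\int_1^2\!\!\int_{\R^n}e^{i\tau s|k|^2-i\xi\cdot k}
A(k,s)\,dk\,ds,\qquad \xi\in\R^n,\ \Im\tau>0.
\]
For real $\tau$, this is understood in $L^2(d\xi)$. Plancherel's theorem in
$\xi$, and then in $\tau$, gives
\begin{equation}\label{planch}
\int|\Phi_A(\xi,0)|^2d\xi\le(2\pi)^n\|A\|^2,\qquad
\int_\R\!\int|\nabla_\xi\Phi_A|^2\,d\xi\,d\tau=(2\pi)^{n+1}\|A\|^2.
\end{equation}
We also have $\partial_\tau\Phi_A=-i\Delta\Phi_{sA}$.

Let $\mathcal C$ be the circle $|\zeta-3/2|=1$. It surrounds $[1,2]$ and lies
in the sector $|\arg\zeta|<\pi/4$. Hence we can fix $\kappa>0$ with
\begin{equation}\label{kappa}
\Re\frac1{(1+i)\zeta}\ge\frac2\kappa,\qquad\zeta\in\mathcal C.
\end{equation}
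Let $B_t$, $t\ge0$, be the Brownian motion in $\R^n$ with generator
$\kappa\Delta$ and $B_0=0$. Let $\mathbb P$ be its law and $\mathcal F_t$ its
filtration. Put $X_t=\xi+B_t$ and $\mathfrak m=d\xi\otimes\mathbb P$.

\begin{lemma}\label{lemmax}
Let $K>0$ and
\[
\Phi_A^*=\sup\big\{|\Phi_A(X_{|\Re\tau|}+\eta,\tau)|\ \big|\ \Im\tau>0,\
\eta\in\R^n,\ |\eta|\le K\sqrt{\Im\tau}\big\}.
\]
Then $\|\Phi_A^*\|_{L^2(\mathfrak m)}\le C_K\|A\|$. For $\mathfrak m$-almost
all $(\xi,B)$,
\begin{equation}\label{conv}
\Phi_A(X_{|\Re\tau|}+\eta,\tau)\to\Phi_A(\xi,0)\quad\text{as }\tau\to0,\quad
\Im\tau>0,\quad|\eta|\le K\sqrt{\Im\tau}.
\end{equation}
\end{lemma}

\begin{proof}
For $A\in C_0^\infty$, \eqref{conv} holds by continuity. By Fatou's lemma and
density, it therefore suffices to prove the estimate for such $A$. Since
$\overline{\Phi_A(\xi,-\bar\tau)}$ is a function of the same form with
amplitude $\overline{A(-k,s)}$, we may restrict the supremum to $\Re\tau\ge0$.

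First, consider real $\tau$. Fix $t_0>0$ and put
\[
A_\pm=\frac{\kappa\pm is}{2\kappa}A,\qquad
A_0=\frac{\kappa^2+s^2}{2\kappa}A.
\]
Then $A_++A_-=A$ and
$(\kappa\Delta\pm\partial_\tau)\Phi_{A_\pm}=\Delta\Phi_{A_0}$. Under
$\mathfrak m$, the processes $X_t$ and $X_{t_0-t}$, $0\le t\le t_0$, have the
same law. Applying It\^o's formula to each of them, we get
\begin{align*}
\Phi_{A_+}(X_t,t)-\Phi_{A_+}(X_0,0)
&=M^+_t+\int_0^t\Delta\Phi_{A_0}(X_r,r)\,dr,\\
\Phi_{A_-}(X_0,0)-\Phi_{A_-}(X_t,t)
&=M^-_{t_0}-M^-_{t_0-t}+\int_0^t\Delta\Phi_{A_0}(X_r,r)\,dr.
\end{align*}
Here $M^+$ and $M^-$ are martingales for the direct and the reversed process,
respectively, given its starting point. Each $X_r$ is distributed according to
the Lebesgue measure, so \eqref{planch} yields
\[
\|M^\pm_{t_0}\|^2_{L^2(\mathfrak m)}
=2\kappa\int_0^{t_0}\!\!\int|\nabla\Phi_{A_\pm}|^2\,d\xi\,dr\le C\|A\|^2.
\]
When the two formulas are subtracted, the integrals cancel. Using Doob's
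inequality and letting $t_0\to\infty$, we obtain
\begin{equation}\label{real}
\Big\|\sup_{t\ge0}|\Phi_A(X_t,t)|\Big\|_{L^2(\mathfrak m)}\le C\|A\|.
\end{equation}

Now let $\tau=t+i\sigma$, $t\ge0$, $\sigma>0$. By Cauchy's formula,
\[
e^{i\tau s|k|^2}=e^{i(t+\sigma)s|k|^2}\frac1{2\pi i}\oint_{\mathcal C}
\frac{e^{-(1+i)\sigma\zeta|k|^2}}{\zeta-s}\,d\zeta.
\]
Hence, with $A_\zeta=A/(\zeta-s)$,
\[
\Phi_A(\cdot,\tau)=\frac1{2\pi i}\oint_{\mathcal C}
e^{(1+i)\sigma\zeta\Delta}\Phi_{A_\zeta}(\cdot,t+\sigma)\,d\zeta.
\]
By \eqref{kappa}, the modulus of the kernel of $e^{(1+i)\sigma\zeta\Delta}$,
shifted by any $\eta$ with $|\eta|\le K\sqrt\sigma$, is at most $C_K$ times the
density of $B_\sigma$. The Markov property now gives
\[
|\Phi_A(X_t+\eta,\tau)|\le C_K\,\mathbb E[Y\mid\mathcal F_t],\qquad
Y=\oint_{\mathcal C}\sup_{r\ge0}|\Phi_{A_\zeta}(X_r,r)|\,|d\zeta|.
\]
By \eqref{real}, $\|Y\|_{L^2(\mathfrak m)}\le C\|A\|$. Doob's inequality
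completes the proof.
\end{proof}

\begin{theorem}\label{palg}
Let $f\in\mathcal B$. Then $\bS_f$ is the complex zero set of a nonzero real
square-free polynomial, possibly constant.
\end{theorem}

\begin{proof}
Assume $\bS_f\neq\varnothing$. After a real translation, $f(0)\ne0$. By (F1),
$\bS_f=\{E=0\}$ with $E$ entire of order at most $1$ and $E(0)\ne0$.

\emph{Step 1. A random surface avoiding $\bS_f$.} For $\Im\tau>0$, put
\[
F(\xi,\tau)=\int e^{i\tau|y|^2-i\xi\cdot y}f(y)\,dy
=\Big(\frac{\pi}{-i\tau}\Big)^{n/2}e^{-i|\xi|^2/(4\tau)}
\big(e^{i\Delta/(4\tau)}f\big)\Big(\frac\xi{2\tau}\Big)
\]
and $\Phi(\xi,\tau)=\int_1^2F(\xi/s,\tau/s)\,ds$. The second expression for $F$
shows that $\Phi$ extends continuously to real $\tau\ne0$, and that
$\Phi(\xi,\tau)=0$ whenever $\xi/(2\tau)\in\bS_f$. The substitution $y=sk$
gives $\Phi=\Phi_A$ with $A=s^nf(sk)$.

The function $\Phi_A(\xi,0)=(2\pi)^{n/2}\int_1^2(\F f)(\xi/s)\,ds$ is not zero.
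Otherwise, for almost all $\omega$, the function
$H(r)=\int_0^r(\F f)(\omega/s)\,ds$ would satisfy $H(2r)=H(r)$. It vanishes for
small $r$, so we would have $H=0$ and $f=0$. Fix a bounded set $U\subset\R^n$
of positive measure on which $\Phi_A(\cdot,0)\ne0$.

Let $Q_\rho$ be the square $|\Re\tau|\le\rho$, $|\Im\tau|\le\rho$. By
\eqref{conv}, for almost all $(\xi,B)$ with $\xi\in U$ and for each integer
$K\ge1$, there is $\rho_0=\rho_0(\xi,B,K)>0$ such that
\begin{equation}\label{avoid}
E\Big(\frac{X_{|\Re\tau|}+\eta}{2\tau}\Big)\ne0,\qquad
\tau\in Q_{\rho_0}\setminus\{0\},\quad\eta\in\R^n,\quad
|\eta|\le K\sqrt{|\Im\tau|}.
\end{equation}
Indeed, $|\Phi|\ge|\Phi_A(\xi,0)|/2$ at these points if $\Im\tau>0$, and by
continuity if $\Im\tau=0$. The case $\Im\tau<0$ follows because $\bS_f$ is
invariant under conjugation.

\emph{Step 2. Passing to complex lines.} By \eqref{avoid}, the winding number
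of $\tau\mapsto E(X_{|\Re\tau|}/(2\tau))$ along $\partial Q_\rho$, taken
clockwise, is the same for all $\rho<\rho_0$. Denote it by $N(\xi,B)$.

For $\xi'\in\R^n$, let $\nu(\xi',\rho)$ be the number of zeros of
$\tau\mapsto E(\xi'/(2\tau))$ outside $Q_\rho$. This function is holomorphic
and nonzero at $\tau=\infty$. Suppose that
\begin{equation}\label{event}
\rho<\rho_0\quad\text{and}\quad\max_{t\le\rho}|B_\rho-B_t|\le K\sqrt\rho.
\end{equation}
For $\tau\in\partial Q_\rho$, move $X_{|\Re\tau|}$ linearly to $X_\rho$. Nothing
moves on the vertical sides, and \eqref{avoid} applies on the horizontal ones.
So no zero of $E$ is met, and the argument principle gives
$\nu(X_\rho,\rho)=N(\xi,B)$.

Choose $N_0$ such that the set $\{\xi\in U,\ N\le N_0\}$ has
$\mathfrak m$-measure $3\varepsilon>0$. By Brownian scaling, we can choose $K$
so that the second condition in \eqref{event} fails with probability less than
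$\varepsilon/|U|$ for every $\rho$. For small $\rho$, the first one fails on a
set of measure less than $\varepsilon$, and $K\sqrt\rho\le1$. Since $X_\rho$ is
distributed according to the Lebesgue measure, the sets
\[
\{\xi'\in\R^n\mid\operatorname{dist}(\xi',U)\le1,\ \nu(\xi',\rho)\le N_0\}
\]
have measure at least $\varepsilon$. They decrease as $\rho\downarrow0$.
Therefore, $s\mapsto E(s\xi)$ has at most $N_0$ zeros in $\C$ for all $\xi$ in
a set $U'\subset\R^n$ of positive measure.

\emph{Step 3. Construction of a polynomial.} For $\xi\in\C^n$, let $s_j(\xi)$
be the zeros of $s\mapsto E(s\xi)$ counted with multiplicity. Put
$m_k(\xi)=\sum_js_j(\xi)^{-k}$, $k\ge2$. By Hadamard's factorization, $-m_k/k$
is the homogeneous part of degree $k$ in the Taylor series of $\log E$ at $0$.
Thus $m_k$ is a polynomial. We have
\[
\sum_{k\ge0}m_{k+2}s^k=\sum_j\frac{s_j^{-2}}{1-s/s_j}.
\]
By Kronecker's theorem, the rank of the Hankel matrix
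$(m_{2+i+j}(\xi))_{i,j\ge0}$ equals the number of distinct $s_j(\xi)$. Its
minors of order $N_0+1$ vanish on $U'$, hence on $\C^n$. So the number of
distinct zeros has a finite maximum $N_1\ge1$ over $\xi\in\C^n$. Put
\[
D(x)=\det\begin{pmatrix}m_2(x)&\cdots&m_{N_1+2}(x)\\
\vdots&&\vdots\\ m_{N_1+1}(x)&\cdots&m_{2N_1+1}(x)\\
1&\cdots&1\end{pmatrix}.
\]
If $x\in\bS_f$, then $1$ is one of the $s_j(x)$. All rows then lie in the span
of the at most $N_1$ vectors $(1,s_j^{-1},\dots,s_j^{-N_1})$, so $D(x)=0$. On
the other hand, by rescaling we find $x$ with exactly $N_1$ distinct zeros,
none equal to $1$. For this $x$, Vandermonde's formula gives $D(x)\ne0$.

Hence $\bS_f$ is a union of irreducible components of the algebraic
hypersurface $\{D=0\}$. Being invariant under conjugation, it is defined by a
real square-free polynomial.
\end{proof}

\subsection{The planar case}

In this subsection, points of $\C^2$ are written as $(x,y)$, and $z=x+iy$,
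$\tilde z=x-iy$. Let $P$ be a real square-free polynomial of degree $d\ge1$,
and let $\bS=\{P=0\}\subset\C^2$. We call $\lambda>0$ \emph{admissible} if a
nonzero Herglotz wave of frequency $\lambda$ vanishes on $\bS$. The next three
lemmas give conditions under which the admissible frequencies form an at most
countable set. The first one rests on Vekua's representation \cite{Ve}; for the
harmonic case, compare \cite{FNS}.

\begin{lemma}\label{lemdisc}
Suppose that, for all large $R$ and each $z$ with $|z|=R$, there is a point
$(z,\tilde z)\in\bS$ with $|\tilde z|<R$. Then at most countably many
frequencies are admissible.
\end{lemma}

\begin{proof}
Fix a large $R$. By continuity of roots, there are $R'<R$ and a measurable
function $\alpha$ on the circle $|z|=R$ with $|\alpha|\le R'$ and
$(z,\alpha(z))\in\bS$. Since $P$ is real, there is a similar function $\beta$
with $(\beta(\tilde z),\tilde z)\in\bS$ for $|\tilde z|=R$.

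Let $\mathcal H$ be the Hilbert space of pairs $(g,h)$ of functions from the
Hardy space $H^2$ of the disc of radius $R$, with $g(0)=0$. Put
$V\varphi=\int_0^z\int_0^{\tilde z}\varphi$ and $\mu=\lambda^2/4$. An entire
solution of $\varphi_{z\tilde z}+\mu\varphi=0$ satisfies
$\varphi+\mu V\varphi=g(z)+h(\tilde z)$ with $(g,h)\in\mathcal H$, that is,
\begin{equation}\label{vekua}
\varphi=\sum_{j\ge0}(-\mu V)^j\big(g(z)+h(\tilde z)\big).
\end{equation}
For $\mu\in\C$ and $(g,h)\in\mathcal H$, define $\varphi$ by \eqref{vekua} and
put
\[
T_\mu(g,h)=\big(\varphi(z,\alpha(z)),\ \varphi(\beta(\tilde z),\tilde z)\big)
\in L^2(\{|z|=R\})^2.
\]
The operator $V$ maps $\mathcal H$ compactly into the bidisc algebra, and there
$\|V^j\|\le R^{2j}/(j!)^2$. Hence $T_\mu-T_0$ is compact and entire in $\mu$.

Since $R'<R$, the operator $T_0(g,h)=(g+h\circ\alpha,\ h+g\circ\beta)$ is an
isometry plus a compact operator. If $T_0(g,h)=0$, then
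\[
\sup_{|z|<R}|g|\le\max_{|z|\le R'}|h|\le\sup_{|z|<R}|h|\le\max_{|z|\le R'}|g|.
\]
So $g$ is constant, and $g=h=0$. Thus $T_0$ has a bounded left inverse $L$. By
the analytic Fredholm theorem, $LT_\mu=I+L(T_\mu-T_0)$ is injective for all
$\mu$ outside a discrete set.
\end{proof}

By a \emph{branch} along the $x$-axis, we mean a Puiseux series
$\ell(x)=\sum_{j<q}c_jx^{j/q}$ that converges for large $|x|$ and satisfies
$P(x,\ell(x))=0$. It is regarded as a function on the Riemann surface of
$\log x$, with $x^{1/q}>0$ on the positive axis. The number of distinct
branches equals the multiplicity of the factor $y$ in $P_d$. If $\ell$ is a
branch, so are $\ell(e^{2\pi i}x)$ and $\ell^*(x)=\overline{\ell(\bar x)}$. We
call $\ell$ \emph{real} if $\ell^*=\ell$. Branches along other real lines
through the origin are defined by rotation.

\begin{lemma}\label{lemchan}
Let $\ell_1\ne\ell_2$ be branches such that $\ell_2-\ell_1\to h\in\C$ at
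infinity and $\Im\ell_1$ is bounded as $x\to+\infty$. Suppose that either
\begin{enumerate}
\item[\rm(a)] $h\in i\R$, the value $h=0$ being allowed, or
\item[\rm(b)] both branches are real, $\ell_j'=O(x^{-2})$, and
$\lambda h\notin\pi\mathbb Z$.
\end{enumerate}
Then $\lambda$ is not admissible.
\end{lemma}

\begin{proof}
By scaling, take $\lambda=1$. Suppose that a Herglotz wave $\varphi\ne0$
vanishes on $\bS$, and put $\psi(x)=\varphi_y(x,\ell_1(x))$. If the curve
$y=\ell_1(x)$ is written as $\tilde z=Z(z)$, then Riemann's formula for the
Cauchy problem reads
\begin{equation}\label{riem}
\varphi(z,\tilde z)=\int_{Z^{-1}(\tilde z)}^z
J_0\Big(\sqrt{(z-\zeta)(\tilde z-Z(\zeta))}\Big)\,
\varphi_z(\zeta,Z(\zeta))\,d\zeta,
\end{equation}
where $\varphi_z=-\frac12(\ell_1'+i)\psi$ on the curve. Since $\ell_1'\to0$,
the formula holds in a ball of any fixed radius about any sufficiently distant
point of the curve. In particular, $\psi\not\equiv0$.

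Consider the entire function
\[
\chi(\xi)=\frac{\sin\big(h\sqrt{1-\xi^2}\big)}{h\sqrt{1-\xi^2}},
\]
with $\chi=1$ if $h=0$. Choose $\delta>0$ such that $\chi$ has no real zeros
with $1\le|\xi|\le1+\delta$. Since $\Im\ell_1$ is bounded on the positive axis
and $\ell_1'\to0$, the quantity
\[
N(r)=\sup_{\Re x\ge r}|\psi(x)|e^{-(1+\delta)|\Im x|}
\]
is finite for large $r$. We claim that, for some $L>0$,
\begin{equation}\label{halve}
N(r+L)\le N(r)/2\quad\text{for all large }r.
\end{equation}

Otherwise, there are $r_k\to\infty$ and $x_k$ with $\Re x_k\ge r_k+k$ and
$|\psi(x_k)|e^{-(1+\delta)|\Im x_k|}>N(r_k)/2$. Then
\begin{equation}\label{psik}
\Big|\frac{\psi(x_k+s)}{\psi(x_k)}\Big|\le
2e^{(1+\delta)(|\Im(x_k+s)|-|\Im x_k|)},\qquad\Re s\ge-k.
\end{equation}
Along a subsequence, these quotients converge to an entire function
$\psi_\infty$ with $\psi_\infty(0)=1$. It is bounded on $\R$, and its Fourier
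transform is supported in $[-1-\delta,1+\delta]$. By \eqref{riem}, the
functions $\varphi(x_k+s,\ell_1(x_k)+y)/\psi(x_k)$ converge locally uniformly
on $\C^2$ to the solution with Cauchy data $(0,\psi_\infty)$ on $y=0$, namely
\[
\varphi_\infty(\cdot,y)=\frac{\sin\big(y\sqrt{1-D^2}\big)}{\sqrt{1-D^2}}\,
\psi_\infty,\qquad D=-i\partial_s.
\]
The divided difference of $\varphi$ in $y$ between $\ell_1$ and $\ell_2$ is
zero. In the limit, this gives $\chi(D)\psi_\infty=0$. In case (a), $\chi$ has
no zeros on $[-1-\delta,1+\delta]$, so $\psi_\infty=0$, a contradiction.

In case (b), $\psi_\infty$ is bounded and has a finite spectrum. Hence
\begin{equation}\label{modes}
\varphi_\infty(s,y)=\sum_{1\le j<|h|/\pi}
\big(a_je^{i\xi_js}+b_je^{-i\xi_js}\big)\sin\frac{j\pi y}h,\qquad
\xi_j=\sqrt{1-(j\pi/h)^2}>0.
\end{equation}
The sequence $\Im x_k$ is bounded, since otherwise \eqref{psik} and Liouville's
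theorem would give $\psi_\infty=e^{\pm i(1+\delta)s}$. Put $t_k=\Re x_k$. Along
a further subsequence, the functions $\varphi(t_k+s,\ell_1(t_k)+y)/\psi(x_k)$
therefore also converge to a nonzero function of the form \eqref{modes}. For
real $x$, put
\[
e(x)=\int_{\ell_1(x)}^{\ell_2(x)}
\big(|\varphi_x|^2-|\varphi_y|^2+|\varphi|^2\big)\,dy.
\]
With the coefficients of the last limit,
\begin{equation}\label{elim}
e(t_k)/|\psi(x_k)|^2\to h\sum_j\xi_j^2\big(|a_j|^2+|b_j|^2\big)\ne0.
\end{equation}
On the other hand, the equation and the boundary conditions yield Rellich's
identity
\[
e'(x)=\ell_2'|\nabla\varphi(x,\ell_2)|^2-\ell_1'|\nabla\varphi(x,\ell_1)|^2,
\]
and $e(+\infty)=0$ by the Riemann--Lebesgue lemma. By \eqref{riem},
$|\nabla\varphi|\le CN(r_k)\le2C|\psi(x_k)|$ on both curves for $x\ge t_k$ and
large $k$. Thus $|e(t_k)|\le C'|\psi(x_k)|^2/t_k$, which contradicts
\eqref{elim}. So \eqref{halve} holds.

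For large $R$, the function $\psi$ is of exponential type in the half-plane
$\Im x\ge R$. On its boundary, $|\psi|\le Ce^{-c\Re x}$ as $\Re x\to+\infty$
with some $c>0$, by \eqref{halve}. Also $|\psi|\le e^{o(|x|)}$ as
$\Re x\to-\infty$, because $\ell_1=o(|x|)$. Applying (F3) to $e^{cx/2}\psi$, we
get $\psi\equiv0$, a contradiction.
\end{proof}

\begin{lemma}\label{lemdil}
Let $P_d$ be a product of $d$ pairwise non-proportional real linear forms, and
let $P_{d-1}=0$. If $P\ne P_d$, then at most countably many frequencies are
admissible.
\end{lemma}

\begin{proof}
Write $\mathbf x=(x,y)$ and $\langle\mathbf x\rangle=1+|\mathbf x|$. For each
admissible $\lambda$, rescaling gives a nonzero Herglotz wave of frequency $1$
of the form $\varphi^\lambda=P^\lambda g^\lambda$. Here $g^\lambda$ is entire
and
\[
P^\lambda(\mathbf x)=\lambda^dP(\mathbf x/\lambda)
=P_d+\lambda^2P_{d-2}+\dots+\lambda^dP_0.
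\]
By (F2) and the Paley--Wiener--Schwartz theorem, $\F g^\lambda$ is supported in
the closed unit disc. Let us show that
\begin{equation}\label{weight}
\langle\mathbf x\rangle^{d-2+5/8}g^\lambda\in L^2(\R^2).
\end{equation}
The restriction of a Herglotz wave with density $a$ to a line is a Fourier
integral with amplitude in $L^{6/5}$, because
$\int|a|^{6/5}|\sin\theta|^{-1/5}d\theta\le C\|a\|_2^{6/5}$. By the
Hausdorff--Young and H\"older inequalities, the integral of
$\langle\mathbf x\rangle^{-3/4}|\varphi^\lambda|^2$ over a line is bounded
uniformly in the line. The same is true for
$\sup_{|\zeta|\le1}|\varphi^\lambda(\mathbf x+\zeta)|$ in place of
$|\varphi^\lambda|$. This follows from the mean value inequality, since bounded
complex translations multiply the density by bounded functions.

Let $\varrho(\mathbf x)$ be the distance to the lines $\{P_d=0\}$. On $\R^2$,
\[
\sum_\alpha|\partial^\alpha P^\lambda|\ge
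c\langle\mathbf x\rangle^{d-1}(1+\varrho).
\]
Applying (F2) and integrating over the parallels to each of these lines, we
obtain \eqref{weight}.

Let $Q$ be a real polynomial of degree at most $d-2$. By \eqref{weight},
$\F(Qg^\lambda)\in H^{5/8}$. It vanishes outside the unit disc, so its trace on
the unit circle is zero. By the trace theorem and duality, $Qg^\lambda$ is
orthogonal to every Herglotz wave of frequency $1$. For admissible
$\lambda\ne\mu$, take $Q=(P^\lambda-P^\mu)/(\lambda-\mu)$. Then
\begin{equation}\label{orth}
(\lambda-\mu)\int Q^2g^\lambda\overline{g^\mu}
=\int\varphi^\lambda\,\overline{Qg^\mu}
-\int Qg^\lambda\,\overline{\varphi^\mu}=0.
\end{equation}
Suppose that the pairs $(\lambda,g^\lambda)$ form an uncountable set. The space
$\R\times L^2(\langle\mathbf x\rangle^{2d-4}d\mathbf x)$ is separable, so one
of the pairs is a limit of others. Passing to the limit in \eqref{orth}, we get
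$\int(\partial_\lambda P^\lambda)^2|g^\lambda|^2=0$. Hence $P=P_d$.
\end{proof}

\begin{theorem}\label{pcox}
Let $n=2$ and $f\in\mathcal B$. Then $\bS_f$ is empty or is the
complexification of a finite union of real lines with a common point.
\end{theorem}

\begin{proof}
Let $\bS_f\ne\varnothing$. By Theorem \ref{palg}, $\bS_f=\bS=\{P=0\}$ with $P$
as above. The admissible frequencies contain a set of positive measure, since
$\varphi_\lambda=0$ on $\bS$ for almost all $\lambda$.

Call a direction $\theta_0$ \emph{covered} if it has a neighbourhood such that,
for all large $R$ and all $\theta$ in this neighbourhood, there is a point
$(Re^{i\theta},\tilde z)\in\bS$ with $|\tilde z|<R$. By compactness and Lemma
\ref{lemdisc},
\begin{equation}\label{notall}
\text{for every choice of the origin, some direction is not covered.}
\end{equation}
Let $\ell$ be a branch and $|\theta|\le\pi$. For large $R$, the equation
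$x+i\ell(x)=Re^{i\theta}$ has a solution $x=Re^{i\theta}+O(1+|\ell(R)|)$. At
the corresponding point of $\bS$,
\begin{equation}\label{sign}
|z|^2-|\tilde z|^2=-4|x|^2\Im\big(\ell(x)/x\big).
\end{equation}

\emph{Step 1. All linear factors of $P_d$ are real.} Otherwise, as $P_d$ is
real, it vanishes on a line $\tilde z=mz$ with $|m|<1$. By Hurwitz's theorem,
for each large $z$ there is a point of $\bS$ with $\tilde z/z$ close to $m$.
This contradicts \eqref{notall}.

\emph{Step 2. Bounded branches.} Let $\ell$ be bounded. Lemma
\ref{lemchan}\,(a), applied to the pairs $\ell,\ell^*$ and
$\ell,\ell(e^{2\pi i}\cdot)$, shows that $\ell$ is a real power series in
$1/x$. By Lemma \ref{lemchan} again, there is at most one bounded branch along
each line. If $\ell\to c$, we call the line $y=c$ its \emph{asymptote}. We have
$\Im(\ell(x)/x)=-(c\sin\theta+o(1))/R$. So, by \eqref{sign}, a direction is
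covered if the open ray from the origin in this direction crosses an asymptote.

\emph{Step 3. There are no unbounded branches.} Suppose that
$\ell\sim cx^\alpha$ with $c\ne0$ and $0<\alpha<1$. Then the numbers
$ce^{2\pi ij\alpha}$, $j\in\mathbb Z$, and their conjugates are leading
coefficients of branches with the same exponent. Unless $\alpha=1/2$ and
$c^2\in\R$, their convex hull contains $0$ in its interior. In that case
\eqref{sign} shows that all directions are covered, contrary to \eqref{notall}.

Thus, after a rotation by $\pi$ if necessary, there are branches
$\ell_\pm\sim\pm c\sqrt x$ with $c>0$. Replacing them by $\ell_\pm^*$ if
necessary, we have $\Im\ell_\pm(r)\le0$ for large $r>0$. Integrating in
$\beta$, we get, uniformly for $|\beta|\le3\pi/2$,
\[
\Im\frac{\ell_\pm(re^{i\beta})}{re^{i\beta}}
=\frac{\Im\ell_\pm(r)}r\mp\frac c{\sqrt r}\Big(\sin\frac\beta2+o(1)\beta\Big),
\qquad r\to\infty.
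\]
For the point $x=re^{i\beta}$ in \eqref{sign}, we have $r\sim R$ and
$|\beta-\theta|\le C_0R^{-1/2}$. So the left-hand side is negative for $\ell_+$
if $\theta>C_0R^{-1/2}$, and for $\ell_-$ if $\theta<-C_0R^{-1/2}$. Therefore,
all directions other than $\theta=0$ are covered, for every choice of the
origin.

If $|\theta|\le C_0R^{-1/2}$, the same expression equals
$(\Im\ell_\pm(r)+O(1))/r$. By \eqref{notall}, both $\Im\ell_+(r)$ and
$\Im\ell_-(r)$ must be bounded. Lemma \ref{lemchan}\,(a), applied to
$\ell_\pm,\ell_\pm^*$, now shows that $\ell_\pm$ are real.

Suppose that there is a branch along some other line. If it is unbounded, it
covers the direction $\theta=0$ by what has just been proved. If it is bounded,
it covers this direction for a suitable origin by Step 2. Both cases contradict
\eqref{notall}. Hence we may assume $P_d=y^d$.

For each $\varepsilon>0$, the polynomial $P$ has no distant real zeros in the
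sectors $\pm y>\varepsilon|x|$. Let $\Omega_\pm$ be the components of
$\R^2\setminus\bS$ containing the distant parts of these sectors. We claim that
there is a further component $\Omega$. For large $x$, the roots of $P(x,\cdot)$
are simple, and at least two of them are real. If $d$ is even, then $P>0$ on
$\Omega_\pm$, while $P$ takes negative values, so the claim holds. If $d$ is
odd, there are at least three real roots. Their graphs bound four consecutive
regions on which the sign of $P$ alternates. If $\Omega_\pm$ were the only
components, we could join the first region to the third in $\Omega_+$, and the
second to the fourth in $\Omega_-$. This would give two disjoint paths in a
half-plane $x\le x_0$ with interlacing ends on its boundary, which is
impossible.

The function $v(t)=e^{it\Delta}f$, $t\in\R$, is smooth, belongs to $H^2(\R^2)$,
and vanishes on $\partial\Omega$. Hence $v(t)|_\Omega\in H_0^1(\Omega)$, and
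$\int_\Omega|v(t)|^2$ does not depend on $t$. As $t\to+\infty$, the difference
$|v(t)|-(2t)^{-1}|(\F f)(\cdot/(2t))|$ tends to $0$ in $L^2(\R^2)$
\cite[Theorem~IX.31]{RS}. The indicator of $\Omega/(2t)$ tends to $0$ almost
everywhere. Thus $f=0$ on $\Omega$, and $f=0$ by analyticity. This
contradiction completes Step 3.

\emph{Step 4.} By Steps 1--3, $P_d$ has $d$ simple real factors, and $\bS$ has
$d$ pairwise non-parallel real asymptotes. If they have no common point, three
of them bound a triangle. Placing the origin inside it, we see from Step 2 that
all directions are covered, contrary to \eqref{notall}. So we can take the
origin on all the asymptotes. Then $P_{d-1}$ vanishes on $d$ distinct lines,
and hence $P_{d-1}=0$. By Lemma \ref{lemdil}, $P=P_d$.
\end{proof}

\section{Examples}\label{s5}

\begin{example}
Let $\Lambda=\{(k^{-2},k^{-1})\mid k\in\mathbb N\}$. Each line contains at most
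two of these points. By Theorem \ref{thhalf}, system \eqref{eq}--\eqref{ic} is
approximately controllable in any time. The same holds for any bounded infinite
subset of a strictly convex arc.
\end{example}

\begin{example}
Let $\Lambda$ be a segment in the half-plane whose line makes the angle
$\gamma\in[0,\pi)$ with the boundary. This line belongs to some $\Sigma_{N,b}$
iff $\cos N\gamma=0$ for some $N$. Thus system \eqref{eq}--\eqref{ic} fails to
be approximately controllable exactly when $\gamma/\pi$ is a rational number
with an even denominator in lowest terms. The angles $0$ and $\pi/3$ give
controllability, and the angles $\pi/4$ and $\pi/2$ do not.
\end{example}

\begin{example}
Let $\Lambda=\{0\}\times\Gamma$. For $\Gamma=h\mathbb Z$, $h>0$, we have
$r(\Gamma)=\pi/h$. So no equally spaced array of boundary controls is
sufficient, however fine. For $\Gamma=\{\sqrt k\mid k\in\mathbb N\}$, Jensen's
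formula gives $r(\Gamma)=\infty$, and the system is approximately controllable.
\end{example}

\begin{example}
Let $\Lambda$ be a nonempty open piece of a connected real-analytic
hypersurface in $\R^n$ on which no nonzero polynomial vanishes identically,
e.g., of $x_n=e^{x_1}$. By Theorem \ref{thspace}\,(ii), system \eqref{eqn} is
approximately controllable.
\end{example}

\section{Proofs of theorems and auxiliary statements}\label{s6}

\begin{proof}[Proof of Theorem \ref{thalg}]
Combine Proposition \ref{prB}, formula \eqref{split}, and Theorem \ref{palg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thcox}]
By Proposition \ref{prB}, we may assume $f\in\mathcal B$. By \eqref{split} and
Theorem \ref{pcox}, $S_f=\Sigma\cup M$, where $M$ is discrete and $\Sigma$ is a
finite, possibly empty, union of concurrent lines.

Take one of these lines. For almost all $\lambda$, the even part of
$\varphi_\lambda$ with respect to it has zero Cauchy data on the line. So $f$
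is odd with respect to the line, and the reflection in it preserves $S_f$ and
$\Sigma$. Hence adjacent lines make equal angles.

If $f$ is even in $x_1$, then $\Sigma$ is symmetric about the axis $x_1=0$. It
does not contain this axis, because $f\ne0$ cannot be both even and odd.
Therefore, $\Sigma=\Sigma_{N,b}$.
\end{proof}

\begin{lemma}\label{lemdual}
System \eqref{eqn} fails to be approximately controllable in time $T$ iff
$\Lambda\subset S_f$ for some nonzero $f\in L^2(\R^n)$. For system
\eqref{eq}--\eqref{ic}, the same holds with $f\in L^2(\R^2)$ even in $x_1$.
\end{lemma}

\begin{proof}
By linearity, it suffices to consider $W^0=0$. For $f\in L^2(\R^n)$, Duhamel's
formula gives
\[
\int W(x,T)f(x)\,dx=\sum_p\int_0^Tu_p(T-t)(e^{t\Delta}f)(p)\,dt.
\]
This vanishes for all controls iff $(e^{t\Delta}f)(p)=0$ for all $p\in\Lambda$
and $t\in(0,T)$, that is, iff $\Lambda\subset S_f$. For the half-plane, $f$ is
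even, so a source and its mirror image give equal terms.
\end{proof}

\begin{lemma}\label{lemfin}
For every $N$, $b$ and every finite set $M\subset\R^2$, there is a nonzero
$f\in L^2(\R^2)$, even in $x_1$, with $\Sigma_{N,b}\cup M\subset S_f$.
\end{lemma}

\begin{proof}
This is a variant of a construction from \cite{AQ}. Write
$x_2-b+ix_1=re^{i\theta}$ and $m=\#M$. Put
$v_j(x,\lambda)=J_{k_j}(\lambda r)\cos k_j\theta$, $j=0,\dots,m$, where
$k_j=(2j+1)N$ if $N\ge1$, and $k_j=j$ if $N=0$. These Herglotz waves are even
in $x_1$ and vanish on $\Sigma_{N,b}$.

The system $\sum_jc_j(\lambda)v_j(p,\lambda)=0$, $p\in M$, has entire
coefficients and more unknowns than equations. By Cramer's rule, it has a
nonzero entire solution. The function
$f=\int_1^2\sum_jc_j(\lambda)v_j(\cdot,\lambda)\,d\lambda$ has a bounded,
nonzero, compactly supported Fourier transform, and it has the required
properties.
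\end{proof}

\begin{proof}[Proof of Theorems \ref{thhalf} and \ref{thspace}]
All the sufficiency assertions follow from Lemma \ref{lemdual} and Theorems
\ref{thalg} and \ref{thcox}, since a bounded discrete set is finite. The
necessity assertions follow from Lemmas \ref{lemdual} and \ref{lemfin}, with a
rigid motion in the case of the whole plane.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thbm}]
Let $r(\Gamma)=\infty$, and let $\Lambda\subset S_f$ with $f$ even in $x_1$.
For almost all $\lambda$, the function $\varphi_\lambda(0,x_2)(\sin x_2)/x_2$
belongs to $L^2(\R)$, is of exponential type, and vanishes on $\Gamma$. Hence
it is zero. Being even in $x_1$, the wave $\varphi_\lambda$ then has zero
Cauchy data on $x_1=0$. Thus $f=0$.

Now let $r(\Gamma)<r<\infty$. Take a nonzero $h\in L^2(-r,r)$ with
$\int h(\sigma)e^{i\gamma\sigma}d\sigma=0$ for all $\gamma\in\Gamma$, and
extend it by zero. Put $(\F f)(\sigma)=|\sigma_1|h(\sigma_2)$ for
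$r<|\sigma|<r+1$, and $\F f=0$ elsewhere. Then $f\ne0$ is even in $x_1$, and
\[
\varphi_\lambda(0,\gamma)=2\int h(\sigma)e^{i\gamma\sigma}d\sigma=0,\qquad
\gamma\in\Gamma,\quad r<\lambda<r+1.
\]
So $\Lambda\subset S_f$. In both cases, Lemma \ref{lemdual} gives the result.
\end{proof}

\end{document}
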